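# What a Disguised Free-rider Obtains: Two Noise Thresholds for Model Aggregation on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A disguised free-rider joins federated learning without data and returns the global model plus Gaussian noise. The existing analysis of this attack assumes quadratic local losses, under which a vanishing disguise leaves the final model unchanged. We ask what the attacker obtains when the fair clients fit a logistic model to separable data, so that no minimizer exists. For FedAvg with any learning rate and any number of local epochs, we find two sharp thresholds. The first lies at noise variance $1/t$ in round $t$. There the disguise starts to unmix the aggregated update of the fair clients, which becomes a combination of the support vectors with independent Gamma weights. The second lies at cumulated variance $\log^2 t$. The fair classifier is obtained if and only if the noise stays below it, and we give the limit law of the model at the threshold. Between the two, at variance $(\log t)^\beta/t$ with $0<\beta<1$, the attacker obtains both the model and private data. The model converges almost surely to the fair classifier, while the aggregated update points asymptotically along a single training example, drawn with probability proportional to its support vector multiplier.

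## 1 Introduction

Federated learning trains a shared model by averaging locally updated parameters, as in FedAvg (McMahan et al., 2017) and FedProx (Li et al., 2020). Every participant receives the model, whether or not it has contributed data. Lin et al. (2019) introduced free-rider attacks that exploit this, and Fraboni et al. (2021) gave them a convergence theory. In that theory a *plain* free-rider returns the model it received, and a *disguised* one adds Gaussian noise of amplitude $\varphi(t)$. The disguise only adds variance to the result, and this contribution disappears when $\varphi(t)\to0$. Later work has concentrated on detection (Recasens et al., 2024; Nakamura, 2026).

These guarantees rest on a quadratic approximation of each loss around a finite minimizer. Yet the benchmarks of Fraboni et al. include logistic regression with more parameters than samples, where the data may well be separable. In that case there is no minimizer and the curvature vanishes during training, so even a vanishing disguise may matter. How fast must it decay for the attacker to obtain the fair model? And what else does the attacker obtain?

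Without noise, gradient descent on separable data converges in direction to the max-margin classifier (Soudry et al., 2018; Ji and Telgarsky, 2018). This extends to SGD (Nacson et al., 2019) and to large step sizes (Wu et al., 2023). Crawshaw et al. (2025) prove convergence of the loss for local gradient descent with any step size. Gaussian measures restricted to separating classifiers appear in Gardner (1988) and, as limits of Bayesian posteriors, in Di Gennaro et al. (2026). On the privacy side, Haim et al. (2022) reconstruct examples from a trained model through its margin conditions. Wen et al. (2022) and Boenisch et al. (2023) isolate examples in an aggregated update by letting a malicious server craft the parameters. To our knowledge, no earlier work locates either of the thresholds below, or shows that data-independent noise from one client isolates examples while preserving the classifier.

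The contribution of this work is a description of both the model and the aggregated update as functions of the noise schedule. It concerns the actual discrete algorithm, with arbitrarily heterogeneous clients and any share of free-riders. The proofs build on the per-sample decomposition of local updates used by Crawshaw et al., on comparator arguments in the style of Ji and Telgarsky, and on the comparison method of Tanaka (1979). The exponential and Gamma product laws that arise are known invariant measures of diffusions (Harrison and Williams, 1987; O'Connell and Ortmann, 2014).

Section 2.3 gives a pathwise bound that covers plain free-riding. Section 2.4 establishes the two thresholds, and Section 2.5 treats FedProx. Section 3 applies the results to specific schedules. All proofs are in the Appendix.

## 2 Methods

### 2.1 Federated logistic regression on separable data

The parameter is $\theta\in\mathbb R^D$, with $D\ge2$. Each fair client $j\in J$ owns $M_j$ samples. A sample comes with a nonempty group $g$ of *training vectors*, and its loss is

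$$\log\Big(1+\sum_{i\in g}e^{-\langle x_i,\theta\rangle}\Big).$$

In binary logistic regression, a sample $(\xi,y)$ has the single vector $y\xi$. In multinomial regression it has one vector $(e_y-e_k)\otimes\xi$ for each wrong label $k$. If the features include an intercept, the direction of a training vector determines both $\xi$ and $y$.

Let $x_1,\dots,x_n$ be all the training vectors of the fair clients, and let $m(\theta)=\min_i\langle x_i,\theta\rangle$. We assume throughout that the data are separable, meaning that $m(\theta)>0$ for some $\theta$. The max-margin solution is

$$w=\arg\min\{|\theta|:m(\theta)\ge1\}=\sum_{i\in\mathcal S}\alpha_ix_i,\qquad \mathcal S=\{i:\langle x_i,w\rangle=1\}.$$

The multipliers satisfy $\alpha_i\ge0$ and $\sum_i\alpha_i=|w|^2$. The vectors indexed by $\mathcal S$ are the support vectors.

In round $t=1,2,\dots$, each fair client starts from the global model $\theta^t$ and runs $E$ epochs of SGD with learning rate $\lambda>0$. Each epoch partitions its samples into minibatches of size $S$, in any order that does not anticipate the future noise. The initial model $\theta^1$ is fixed.

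### 2.2 Formalizing what the free-riders observe

Each free-rider $k\in K$ declares $M_k$ samples, and $N$ is the total declared by all clients. FedAvg then reads

$$\theta^{t+1}=\theta^t+G_t+\delta_t,\qquad G_t=\sum_{j\in J}\frac{M_j}{N}(\theta_j^{t+1}-\theta^t),\qquad \delta_t=\sum_{k\in K}\frac{M_k}{N}(\theta_k^{t+1}-\theta^t).\tag{1}$$

We call $G_t$ the *fair update*. Free-riders who know their own weights know $\delta_t$, so they can read $G_t$ off two consecutive global models. Secure aggregation does not prevent this.

The cumulated disguise is measured by

$$h_t=\theta^1+\sum_{s<t}\delta_s,\qquad H_t=\max_{s\le t}|h_s|,\qquad \Lambda_t=2+\log t+H_t .$$

### 2.3 Plain free-riding

We first need a baseline, valid for every sequence $(\delta_t)$.

**Theorem 1 (Arbitrary disguise).** There is a constant $C$, depending only on the data, the weights and $(\lambda,E,S)$, such that for all $t$,

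$$|\theta^t-w\log t|\le C\sqrt{\Lambda_t\,(H_t+\log\Lambda_t)} .$$

In particular, $H_t=o(\log t)$ implies $\theta^t/\log t\to w$.

Taking $\delta_t=0$ covers both fair training and plain free-riding. They lead to the same direction $w/|w|$, which we call the *fair classifier*.

### 2.4 Disguised free-riding

From now on, free-rider $k$ adds independent Gaussian noise of amplitude $\varphi_k(t)$. Hence $\delta_t=\varphi_t\epsilon_t$, where the $\epsilon_t$ are independent $\mathcal N(0,I_D)$ vectors and

$$\varphi_t^2=\sum_{k\in K}\frac{M_k^2}{N^2}\varphi_k(t)^2,\qquad V_t=\sum_{s<t}\varphi_s^2 .$$

The schedule $(\varphi_t)$ is deterministic and bounded. We write $\Rightarrow$ for convergence in law.

#### 2.4.1 The threshold for the classifier

**Theorem 2 (Success of the attack).** The direction $\theta^t/|\theta^t|$ converges in probability to the fair classifier if and only if $V_t=o(\log^2t)$. If $V_t\log\log(3+V_t)=o(\log^2t)$, then $\theta^t/\log t\to w$ almost surely.

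Thus $\varphi_t\to0$ is not sufficient, and the classical condition $\sum_t\varphi_t^2<\infty$ is not necessary.

#### 2.4.2 The threshold for the data

Noise that is too weak to move the classifier can still transform the fair update. We call the data *nondegenerate* if the support vectors are linearly independent and $\alpha_i>0$ for all $i\in\mathcal S$. This holds for almost every separable binary dataset (Soudry et al., 2018).

**Theorem 3 (Unmixing).** Assume that the data are nondegenerate, and let $\sigma>0$.

(a) If $t\varphi_t^2\to0$, then $tG_t\to w$ in probability.

(b) If $\varphi_t^2=\sigma^2/t$, then

$$tG_t\Rightarrow\sum_{i\in\mathcal S}\Gamma_ix_i,$$

where the $\Gamma_i$ are independent Gamma variables with shape $2\alpha_i/\sigma^2$ and rate $2/\sigma^2$.

(c) If $\varphi_t^2=\sigma^2(\log t)^\beta/t$ with $0<\beta<1$, then

$$\frac{G_t}{|G_t|}\Rightarrow\frac{x_I}{|x_I|},\qquad \mathbb P(I=i)=\frac{\alpha_i}{|w|^2}\quad(i\in\mathcal S).$$

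In all three cases, almost surely, $\theta^t/\log t\to w$ and $|G_t|=t^{-1+o(1)}$. In cases (b) and (c), almost surely, the limit points of $G_t/|G_t|$ generate exactly the cone spanned by the support vectors.

The extreme rays of that cone are the support vectors. So in cases (b) and (c), the attacker recovers all their directions, together with the fair classifier. In case (c), the frequencies of the directions also give the normalized multipliers. None of the limit laws depends on the learning rate, the number of epochs or the way the data are split among clients.

#### 2.4.3 At and beyond the threshold for the classifier

**Theorem 4 (Limit law).** Assume that $\log t/\sqrt{V_t}\to\kappa\in[0,\infty)$. Let $Z$ be a standard Gaussian vector conditioned on $m(Z)\ge\kappa$, and let $x_I$ be the training vector minimizing $\langle x_i,Z\rangle$. Then

$$\frac{\theta^t}{\sqrt{V_t}}\Rightarrow Z,\qquad \frac{G_t}{|G_t|}\Rightarrow\frac{x_I}{|x_I|}.$$

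These laws interpolate between the fair classifier, as $\kappa\to\infty$, and a uniformly random separating direction, at $\kappa=0$. Training metrics do not reveal the failure. Since $m(Z)>\kappa$ almost surely, the ratio of the training loss to that of a fair run tends to zero in probability.

In this regime a typical update is extremely small. The next result shows that examples also appear in updates of size at least $1/t$, and that they need not be support vectors.

**Theorem 5 (Recovery of the extreme examples).** Assume that $V_t\to\infty$ and $\log^2t=o(V_t\log\log V_t)$. Then, almost surely:

(a) Every unit vector $z$ with $m(z)\ge0$ is a limit point of $\theta^t/|\theta^t|$.

(b) For every extreme ray of the cone generated by $x_1,\dots,x_n$, there is an infinite set of rounds along which $|G_t|\ge1/t$ and $G_t/|G_t|$ converges to the direction of that ray.

Every $G_t$ lies in this cone, so the closed cone generated by the observed updates equals it. If the training vectors are linearly independent, all of them are extreme, and the whole training set is exposed.

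### 2.5 FedProx

FedProx adds the penalty $\frac\mu2|\theta-\theta^t|^2$ to the local losses.

**Theorem 6.** Let $0\le\lambda\mu<1$. Theorems 1, 2, 4 and 5 hold for FedProx, with constants that also depend on $\mu$. Theorem 3 holds if each client uses the same sequence of minibatches in every round.

## 3 Worked examples

This section contains consequences of the theorems; we report no simulations. Fraboni et al. use amplitudes proportional to $t^{-\gamma}$, with $\gamma\in\{1/2,1,2\}$. For nondegenerate data, our results give the following picture.

| Variance $\varphi_t^2$ | Limit of the model | Fair update |
|---|---|---|
| $\sigma^2t^{-2\gamma}$, $\gamma>1/2$ | fair classifier | aligned with $w$ |
| $\sigma^2/t$ | fair classifier | Gamma mixture of support vectors |
| $\sigma^2(\log t)^\beta/t$, $0<\beta<1$ | fair classifier | one support vector |
| $\sigma^2\log t/t$ | conditioned Gaussian, $\kappa=\sqrt2/\sigma$ | one training vector |
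| $\sigma^2t^{-2\gamma}$, $0\le\gamma<1/2$ | uniform separating direction | one training vector |

All three benchmark exponents preserve the classifier. However, $\gamma=1/2$ is the smallest exponent that does so, and it lies exactly on the threshold for the data.

At $\gamma=1/2$, the shares $b_i=\Gamma_i/\sum_l\Gamma_l$ follow a Dirichlet law with parameters $2\alpha_i/\sigma^2$. Its second moments give

$$\mathbb E\max_ib_i\ \ge\ \mathbb E\sum_ib_i^2\ \ge\ \frac{\sigma^2}{\sigma^2+2|w|^2}.$$

A single example therefore dominates most late rounds once $\sigma$ is large compared with the inverse margin $|w|$. The number of samples and clients does not enter this bound.

The failure above the second threshold does not require directions unconstrained by the data. If $x_1,\dots,x_n$ form an orthonormal basis, the coordinates of $Z$ are independent Gaussians conditioned to exceed $\kappa$. For $\kappa=0$, the cosine between $Z$ and $w$ tends to $\sqrt{2/\pi}\approx0.80$ as $n\to\infty$.

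## 4 Conclusion and discussion

On separable data, a Gaussian disguise has two effects, which begin at different noise levels. At variance $1/t$ it separates the training examples inside the aggregated update. At variance $\log t/t$ it changes the classifier. In between, a free-rider is also a data reconstruction attacker, and the limiting classifier carries no trace of the attack. This suggests that a server should monitor each client's cumulated displacement and treat a client that adds noise as a privacy risk to the others.

The results are asymptotic, and the natural clock of Theorem 3 is $\log t$, so the limits may be approached slowly. They concern linear models without weight decay, in exact arithmetic. Theorem 3(a) is not a privacy guarantee, since lower-order terms of $G_t$ may still carry information. Finite-time bounds and extensions to neural networks remain open.

## A Complete Proofs for FedAvg

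Write $R=\max_i|x_i|$, $u_{i,t}=\langle x_i,\theta^t\rangle$, $\ell_t=\log(1+1/t)$ and $P_t=\sum_{s<t}G_s$, so that $\theta^t=h_t+P_t$. Positive constants $c,C$ may change from line to line. From Section A.3 on, they may also depend on $\theta^1$ and on the schedule. For Gaussian disguises we write $h_t=\theta^1+B(V_t)$, with $B$ a standard Brownian motion.

### A.1 Three pathwise lemmas

**Lemma 1.** We have $G_t=\sum_ia_{i,t}x_i$, where

$$0\le a_{i,t}\le C\min(1,e^{-u_{i,t}}),\qquad A_t:=\sum_ia_{i,t}\ge c\min(1,e^{-m(\theta^t)}).\tag{2}$$

Moreover, there are constants $c_i>0$ such that, whenever $m(\theta^t)\ge0$,

$$a_{i,t}=c_ie^{-u_{i,t}}\big(1+O(e^{-m(\theta^t)})\big).\tag{3}$$

*Proof.* The negative gradient of the loss of a sample is $\sum_{i\in g}p_i(\theta)x_i$, where

$$p_i(\theta)=\frac{e^{-\langle x_i,\theta\rangle}}{1+\sum_{l\in g}e^{-\langle x_l,\theta\rangle}} .$$

If $x_i$ belongs to client $j$, then $a_{i,t}$ is $\lambda M_j/(NS)$ times a sum of $E$ values of $p_i$ at local iterates. Each local step has length at most $\lambda R$, and $\log p_i$ is $2R$-Lipschitz. Hence all these values are within a constant factor of $p_i(\theta^t)$.

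Now $p_i(\theta^t)\le\min(1,e^{-u_{i,t}})$. In the group containing the smallest margin, the $p_i(\theta^t)$ sum to at least $\frac12\min(1,e^{-m(\theta^t)})$. This proves (2).

It also shows that each local step has length $O(e^{-m(\theta^t)})$. Using the Lipschitz bound again gives (3), with $c_i=\lambda EM_j/(NS)$. ∎

We will use three consequences of (2) and of $\langle x_i,w\rangle\ge1$. For every real $L$,

$$a_{i,t}(u_{i,t}-L)\le Ce^{-L},\qquad A_t\le\langle w,G_t\rangle,\qquad |G_t|^2\le CA_t.\tag{4}$$

**Lemma 2.** Let $1\le s\le T$, $L=\log(T-s+1)$ and $b=\max_{s\le t\le T}[L-m(\theta^s+h_t-h_s)]_+$. Then

$$\max_{s\le t\le T}|P_t-P_s|+\sum_{t=s}^{T-1}A_t\le C(1+b).$$

*Proof.* Let $z_t=P_t-P_s-bw$. The definition of $b$ gives $\langle x_i,z_t\rangle\le u_{i,t}-L$ for all $i$. By (4),

$$|z_{t+1}|^2-|z_t|^2\le\sum_ia_{i,t}\big(2(u_{i,t}-L)+C\big)\le C'e^{-L}.$$

There are fewer than $e^L$ steps, so $|z_t|^2\le b^2|w|^2+C'$. Finally, $\sum_tA_t\le\langle w,P_T-P_s\rangle$. ∎

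With $s=1$, Lemma 2 gives

$$\max_{t\le T}|P_t|+\sum_{t<T}A_t\le C\Big(1+\log T+\max_{t\le T}[-m(h_t)]_+\Big)\le C'\Lambda_T.\tag{5}$$

**Lemma 3.** There is a constant $C_1\ge1$ such that, for integers satisfying $C_1\Lambda_T<q<t\le T$,

$$m(\theta^t)\ge\log q-C(\log\Lambda_T+\omega),\qquad\text{where }\omega=\max_{t-q\le s,s'\le t}|h_s-h_{s'}| .$$

*Proof.* By (2) and (5), $\sum_{s=t-q}^{t-1}\min(1,e^{-m(\theta^s)})\le C_1\Lambda_T$. One of the terms is thus at most $C_1\Lambda_T/q<1$. For that $s$, we have $m(\theta^s)\ge\log q-\log(C_1\Lambda_T)$.

Apply Lemma 2 on $[s,t]$, where $b\le\log(2C_1\Lambda_T)+R\omega$. The claim follows from $m(\theta^t)\ge m(\theta^s)-R\omega-R|P_t-P_s|$. ∎

### A.2 Proof of Theorem 1

Fix $T$ and set $Q=H_T+\log\Lambda_T$.

**Margins.** We claim that $m(\theta^t)\ge\log t-CQ$ for all $t\le T$. If $\lfloor t/2\rfloor>C_1\Lambda_T$, this is Lemma 3 with $q=\lfloor t/2\rfloor$. Otherwise $\log t\le C\log\Lambda_T$, and (5) gives $|\theta^t|\le C\Lambda_t\le CQ$.

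**Comparison.** Let $\Delta_t=P_t-w\log t$, so that $\Delta_1=0$ and $\Delta_{t+1}=\Delta_t+G_t-\ell_tw$. Since $\langle x_i,\Delta_t\rangle\le u_{i,t}-\log t+RH_T$, inequality (4) gives

$$\langle\Delta_t,G_t\rangle\le C/t+RH_TA_t .$$

The margin bound gives

$$\langle\Delta_t,w\rangle=\sum_{i\in\mathcal S}\alpha_i\big(u_{i,t}-\langle x_i,h_t\rangle-\log t\big)\ge-CQ .$$

Therefore $|\Delta_{t+1}|^2-|\Delta_t|^2\le CQ(A_t+1/t)$. Summing and using (5), we get $|\Delta_T|^2\le CQ\Lambda_T$. To conclude, note that $\theta^T-w\log T=\Delta_T+h_T$ and $|h_T|\le\sqrt{Q\Lambda_T}$. ∎

### A.3 Proof of Theorem 2

**Sufficiency.** Doob's inequality gives $\mathbb EH_t^2\le C(1+V_t)$. The law of the iterated logarithm gives $H_t=O\big(1+\sqrt{V_t\log\log(3+V_t)}\big)$ almost surely. Both convergence statements now follow from Theorem 1.

**Necessity.** Suppose that $V_T\ge c\log^2T$ along a sequence $T\to\infty$. Choose a unit vector $z\ne w/|w|$ with $m(z)>0$. For $L>0$, the event

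$$\sup_{0\le v\le1}\big|B(vV_T)/\sqrt{V_T}-Lvz\big|\le1$$

has a positive probability that does not depend on $T$.

On this event, $m(h_t)\ge-R(|\theta^1|+\sqrt{V_T})$ for all $t\le T$. By (5), $|\theta^T/\sqrt{V_T}-Lz|\le C$, with $C$ independent of $L$. For a large fixed $L$, this keeps $\theta^T/|\theta^T|$ at a fixed distance from $w/|w|$. ∎

### A.4 Proof of Theorem 3

In all three cases Theorem 2 gives $\theta^t=w\log t+o(\log t)$ almost surely. By (2) and (4), $|G_t|=t^{-1+o(1)}$. Moreover, for some $\eta\in(0,1/4)$, we have $a_{i,t}=O(t^{-1-\eta})$ for $i\notin\mathcal S$. Hence every limit point of $G_t/|G_t|$ lies in the cone of the support vectors.

**Step 1: reduction to a diffusion.** Let $\Pi$ be the orthogonal projection onto the span $F$ of the support vectors. By nondegeneracy, there is $r_*\in F$ with $c_ie^{-\langle x_i,r_*\rangle}=\alpha_i$ for all $i\in\mathcal S$. Define

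$$r_t=\Pi\theta^t-w\log t-r_*,\qquad U(r)=\sum_{i\in\mathcal S}\alpha_i\big(\langle x_i,r\rangle+e^{-\langle x_i,r\rangle}\big)\quad(r\in F).$$

Almost surely $r_t=o(\log t)$, and (3) gives

$$t\,a_{i,t}=\alpha_ie^{-\langle x_i,r_t\rangle}\big(1+O(t^{-1/2})\big)\qquad(i\in\mathcal S).\tag{6}$$

It follows that

$$r_{t+1}=r_t-\ell_t\nabla U(r_t)+\varphi_t\Pi\epsilon_t+e_t,\qquad e_t=O(t^{-1-\eta}).$$

Set $\zeta(s)=\varphi_t^2/\ell_t$ for $s\in[\log t,\log(t+1))$. Realize $\varphi_t\Pi\epsilon_t$ as the integral of $\sqrt\zeta\,dW$ over this interval, where $W$ is a standard Brownian motion in $F$. On the same interval, interpolate by

$$r(s)=r_t+(s-\log t)\big(e_t/\ell_t-\nabla U(r_t)\big)+\int_{\log t}^s\sqrt\zeta\,dW .$$

Gaussian tail bounds and the Borel–Cantelli lemma give $|r(s)-r_t|=O(t^{-1/3})$ almost surely. The Hessian of $U$ is at most $t^{o(1)}$ near $r_t$. Hence

$$dr=-\nabla U(r)\,ds+\sqrt\zeta\,dW+e(s)\,ds,\qquad e(s)=O(e^{-\eta s})\ \text{ almost surely.}$$

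Fix $s_1=\log t_1$, and let $\rho$ solve

$$d\rho=-\nabla U(\rho)\,ds+\sqrt\zeta\,dW,\qquad\rho(s_1)=r(s_1).$$

Since $U$ is smooth and convex, this equation has a unique global solution. Monotonicity of $\nabla U$ gives

$$\sup_{s\ge s_1}|r(s)-\rho(s)|\le\int_{s_1}^\infty|e(s)|\,ds,$$

which tends to $0$ almost surely as $t_1\to\infty$.

It therefore suffices to find the limit law of $\rho$, suitably rescaled, for large $s_1$ and any deterministic starting point. That law will not depend on the starting point. Consequently $r_t$ has the same limit, even conditionally on any event of positive probability determined by finitely many rounds.

**Step 2: a moment bound.** Since the support vectors span $F$ and all $\alpha_i$ are positive, there is $c_0>0$ with

$$\langle r,\nabla U(r)\rangle=\sum_{i\in\mathcal S}\alpha_i\langle x_i,r\rangle\big(1-e^{-\langle x_i,r\rangle}\big)\ge c_0|r|\min(|r|,1).$$

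For $0<k\le1$, let $f(r)=\cosh(k|r|)-1$. The inequality $\min(x,1)\sinh x\ge\cosh x-1$ gives $\langle\nabla f,\nabla U\rangle\ge c_0kf$. The Laplacian of $f$ is at most $Dk^2(f+1)$. If $Dk\zeta\le c_0$ on $[s_1,s]$, Itô's formula and localization yield

$$\mathbb Ef(\rho(s))\le e^{-c_0k(s-s_1)/2}f(\rho(s_1))+\frac{Dk^2}{2}\int_{s_1}^se^{-c_0k(s-u)/2}\zeta(u)\,du.\tag{7}$$

In case (a), $\zeta(s)\to0$. Taking $k=1$ shows that $\rho(s)\to0$ in probability, and (6) gives $tG_t\to w$.

We treat (b) as the case $\beta=0$ of (c). Fix a large $s$ and put $\bar\zeta=\sigma^2s^\beta$, so that $\zeta\le2\bar\zeta$ on $[s_1,s]$. With $k=\min(1,c_0/(2D\bar\zeta))$, inequality (7) gives

$$\mathbb E|\rho(u)|^2\le C\bar\zeta^2\qquad(s_1\le u\le s).\tag{8}$$

Here $C$ may depend on the starting point, but not on $s$.

**Step 3: the equilibrium law.** Let $\pi$ be the probability measure on $F$ with density proportional to $e^{-2U/\bar\zeta}$. Under $\pi$, the coordinates $y_i=\langle x_i,r\rangle$ are independent. A change of variables shows that $\alpha_ie^{-y_i}$ is Gamma distributed, with shape $2\alpha_i/\bar\zeta$ and rate $2/\bar\zeta$.

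The density of $y_i/\bar\zeta$ is proportional to

$$\exp\big(-2\alpha_iz-(2\alpha_i/\bar\zeta)e^{-\bar\zeta z}\big).$$

This expression is at most $e^{-2\alpha_iz}$ for $z>0$, and at most $e^{-\alpha_i\bar\zeta z^2}$ for $z<0$. By dominated convergence, $y_i/\bar\zeta$ tends in law to an exponential variable of rate $2\alpha_i$ as $\bar\zeta\to\infty$. The same bounds show that $\int|r|^2d\pi\le C\bar\zeta^2$ for $\bar\zeta\ge\sigma^2$.

**Step 4: freezing the noise level.** Let $\tau=\sqrt{s\bar\zeta}$, which is $o(s)$. On $[s-\tau,s]$, let $\bar\rho$ solve the equation of $\rho$ with $\zeta$ replaced by $\bar\zeta$, starting from $\rho(s-\tau)$. On this interval $\zeta=\bar\zeta(1+O(\tau/s))$. Itô's formula and monotonicity of $\nabla U$ give

$$\mathbb E|\rho(s)-\bar\rho(s)|^2\le D\int_{s-\tau}^s\Big(\sqrt{\zeta(u)}-\sqrt{\bar\zeta}\Big)^2du\le C\bar\zeta^2\sqrt{\bar\zeta/s}=o(\bar\zeta^2).$$

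We now use an inequality of Bobkov et al. (2001). For smooth convex $U$, start the diffusion $d\bar\rho=-\nabla U(\bar\rho)\,du+\sqrt{\bar\zeta}\,dW$ from a law $\pi_0$. After time $\tau$, its relative entropy with respect to $\pi$ is at most $\mathcal W_2^2(\pi_0,\pi)/(2\bar\zeta\tau)$, where $\mathcal W_2$ is the Wasserstein distance.

By (8) and Step 3, this bound is at most $C\bar\zeta/\tau=C\sqrt{\bar\zeta/s}$, which tends to $0$. By Pinsker's inequality, the total variation distance between the law of $\bar\rho(s)$ and $\pi$ tends to $0$.

For $\beta=0$, this gives $r_t\Rightarrow\pi$, and (6) proves (b).

For $0<\beta<1$, the variables $\langle x_i,r_t\rangle/(\sigma^2\log^\beta t)$ converge jointly to independent exponentials of rates $2\alpha_i$. Their minimum is almost surely unique, and is attained at $i$ with probability $\alpha_i/|w|^2$. By (6), the corresponding coefficient $a_{i,t}$ dominates those of the other support vectors. The remaining coefficients are $O(t^{-1-\eta})$ and are negligible. This proves (c).

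**Step 5: every support vector appears.** Let $O$ be an open neighbourhood of $x_i/|x_i|$, with $i\in\mathcal S$. In both (b) and (c), the limit law of $G_t/|G_t|$ gives $O$ a mass $p>0$.

Let $\mathcal E$ be the event that $G_t/|G_t|\in O$ infinitely often. The conditional convergence noted in Step 1 and the reverse Fatou lemma show that $\mathcal E$ has conditional probability at least $p$ given any finite number of rounds. Lévy's zero–one law gives $\mathbb P(\mathcal E)=1$. Taking a countable family of shrinking neighbourhoods completes the proof. ∎

### A.5 Proof of Theorem 4

Fix $v_0\in(0,1)$. For large $T$, set $\nu=\sqrt{V_T}$, $v_t=V_t/V_T$ and $W(v)=B(vV_T)/\nu$. Let $t_0$ be the first round with $v_t\ge v_0$. Since $\varphi$ is bounded, $t_0\ge cv_0\nu^2$ and $\max_{t<T}(v_{t+1}-v_t)\to0$. The hypothesis and Doob's inequality give

$$\Lambda_T=O_{\mathbb P}(\nu),\qquad\max_{t\le T}\big|\log t-\kappa\sqrt{V_t}\big|=o(\nu).\tag{9}$$

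**Step 1: a comparison process.** Let $\mathcal P_a=\{z:m(z)\ge a\}$, a closed convex set with nonempty interior. We use the following classical fact (Tanaka, 1979, Theorem 4.1; Lehec, 2021, Section 2). The reflected equation

$$dZ_s=-\tfrac12Z_s\,ds+d\tilde B_s+d\Psi_s$$

has a unique strong solution in $\mathcal P_\kappa$. Here $\Psi$ is continuous, has locally finite variation, and moves only when $Z_s$ is on the boundary, along inward normals. The standard Gaussian conditioned on $\mathcal P_\kappa$ is invariant.

Start from this invariant law, independently of $B$, and take $\tilde B_s=\int_{v_0}^{v_0e^s}v^{-1/2}dW(v)$. The process $Y(v)=\sqrt v\,Z_{\log(v/v_0)}$, for $v\in[v_0,1]$, then satisfies

$$dY=dW+d\Phi,\qquad Y(v)\in\mathcal P_{\kappa\sqrt v},\qquad\langle Y(v)-y,d\Phi(v)\rangle\le0\ \text{ for }y\in\mathcal P_{\kappa\sqrt v}.\tag{10}$$

The process $\Phi$ is continuous with finite variation. The law of $(W,Y,\Phi)$ does not depend on $T$, and $Y(1)$ has the law of $Z$.

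**Step 2: the model nearly satisfies the constraint.** We claim that

$$\eta_T:=\max_{t_0\le t<T}\big[\kappa\sqrt{v_{t+1}}-m(\theta^t)/\nu\big]_+=o_{\mathbb P}(1).$$

Apply Lemma 3 with $q=\lfloor t/2\rfloor$ if $\kappa>0$, and with $q=\lceil\nu^{3/2}\rceil$ if $\kappa=0$. In both cases, uniformly in $t_0\le t<T$:

- $C_1\Lambda_T<q<t$ with probability tending to one;
- $\log q\ge\kappa\sqrt{V_{t+1}}-o(\nu)$;
- $v_t-v_{t-q}\to0$, by (9) if $\kappa>0$ and by boundedness of $\varphi$ if $\kappa=0$.

The last point and the uniform continuity of $W$ give $\omega=o_{\mathbb P}(\nu)$ uniformly in $t$. Since also $\log\Lambda_T=o_{\mathbb P}(\nu)$, the claim follows.

**Step 3: comparison.** Let $\Delta_t=\theta^t/\nu-Y(v_t)$ and $\Phi_t=\Phi(v_{t+1})-\Phi(v_t)$. The noise cancels, so $\Delta_{t+1}=\Delta_t+G_t/\nu-\Phi_t$. Hence

$$|\Delta_{t+1}|^2-|\Delta_t|^2\le\frac2\nu\langle\Delta_t,G_t\rangle-2\langle\Delta_t,\Phi_t\rangle+\frac2{\nu^2}|G_t|^2+2|\Phi_t|^2 .$$

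We sum each term over $t_0\le t<T$.

For the first term, (10), (9) and (4) give

$$\frac1\nu\langle\Delta_t,G_t\rangle\le\frac1{\nu^2}\sum_ia_{i,t}\big(u_{i,t}-\kappa\sqrt{V_t}\big)\le\frac{C/t+o(\nu)A_t}{\nu^2}.$$

By (5), the sum of these bounds is $o_{\mathbb P}(1)$.

For the second term, the point $y=\theta^t/\nu+\eta_Tw$ belongs to $\mathcal P_{\kappa\sqrt v}$ for all $v\in[v_t,v_{t+1}]$. By (10),

$$-\langle\Delta_t,\Phi_t\rangle\le\int_{v_t}^{v_{t+1}}\big(|Y(v_t)-Y(v)|+\eta_T|w|\big)\,|d\Phi(v)| .$$

The sum is $o_{\mathbb P}(1)$, because $Y$ is uniformly continuous and $\Phi$ has finite variation.

The third term sums to at most $C\Lambda_T/\nu^2$. The fourth sums to at most $2\max_t|\Phi_t|$ times the variation of $\Phi$. Both are $o_{\mathbb P}(1)$.

We conclude that $|\theta^T/\nu-Y(1)|\le|\Delta_{t_0}|+o_{\mathbb P}(1)$. By (5) and Doob's inequality, $\limsup_T\mathbb E|\Delta_{t_0}|\le C\sqrt{v_0}$, with $C$ independent of $v_0$. Letting $v_0\to0$ proves that $\theta^T/\nu\Rightarrow Z$.

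**Step 4: the update.** Since $Z$ has a density, $m(Z)>0$ and distinct training vectors have distinct margins, almost surely. Hence $m(\theta^t)$ tends to infinity in probability, and so does the gap to the next distinct training vector. By (2) and (4), all vectors other than the minimizing one contribute $o_{\mathbb P}(|G_t|)$ to $G_t$. ∎

### A.6 Proof of Theorem 5

Strassen's theorem (1964) states the following. Almost surely, for every absolutely continuous $f:[0,1]\to\mathbb R^D$ with $f(0)=0$ and $\int|f'|^2\le1$, there is a sequence $v\to\infty$ along which $B(v\,\cdot)/\sqrt{2v\log\log v}\to f$ uniformly.

After rescaling, this applies to every piecewise linear $f$ with $f(0)=0$, with a normalization $\nu$ equal to a positive multiple of $\sqrt{2v\log\log v}$. Let $T$ be the last round with $V_T\le v$. Along the sequence, $V_T/v\to1$, $\log T=o(\nu)$, and

$$h_t/\nu=f(V_t/v)+o(1)\quad\text{uniformly in }t\le T.$$

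**Part (a).** Take $f(s)=sz$. Then $m(h_t)\ge-o(\nu)$, so (5) gives $P_T=o(\nu)$. Hence $\theta^T/\nu\to z$.

**Part (b).** Faces of a polyhedral cone are exposed. There is therefore a vector $z$ with $\langle x_i,z\rangle=0$ for the $x_i$ on the given ray, and $\langle x_i,z\rangle\ge1$ for the others. Let $f$ go linearly from $0$ to $z$ on $[0,\frac12]$, and then from $z$ to $z-\eta w$ on $[\frac12,1]$. Let $T'$ be the last round with $V_{T'}\le v/2$.

By (5), $P_{T'}=o(\nu)$ and $\max_{t\le T}|P_t|\le(C\eta+o(1))\nu$. For a small fixed $\eta>0$, it follows that $u_{i,t}\ge\nu/2$ for all $T'\le t\le T$ and all $x_i$ off the ray.

Suppose that $|G_t|<1/t$ for all $T'\le t\le T$. Then $P_T=o(\nu)$, so $u_{i,T}\le(-\eta+o(1))\nu<0$ for $x_i$ on the ray. By (2) and (4), $|G_T|\ge c$, a contradiction for large $T$.

Some round $t\in[T',T]$ therefore has $|G_t|\ge1/t$. In that round, the vectors off the ray contribute at most $Ce^{-\nu/2}=o(1/T)$. The direction of $G_t$ thus converges to that of the ray. ∎

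## B Complete Proofs for FedProx

**Proof of Theorem 6.** A client's local iterates satisfy

$$\vartheta_{q+1}-\theta^t=(1-\lambda\mu)(\vartheta_q-\theta^t)+\frac\lambda S\sum_ip_i(\vartheta_q)x_i,$$

where the sum runs over the training vectors of minibatch $q$. Let $Q=EM_j/S$ be the number of local steps. Unrolling the recursion multiplies the contribution of step $q\in\{0,\dots,Q-1\}$ by $(1-\lambda\mu)^{Q-1-q}$, which lies between $(1-\lambda\mu)^Q$ and $1$.

The local iterates still stay within distance $\lambda RQ$ of $\theta^t$, so the proof of Lemma 1 gives (2). If the minibatch sequence is the same in every round, the factors attached to each sample are fixed. Then (3) holds as well, with different positive constants $c_i$.

The proofs of Theorems 1, 2, 4 and 5 use only (1) and (2). The proof of Theorem 3 additionally uses (3), and its conclusions do not depend on the values of the $c_i$. ∎
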